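# THE INFORMATION COST OF INTERACTIVE RISK CONTROL

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that must serve every later choice of $m$ risk budgets with one of $M$ messages loses $\Theta(M^{-2/m})$ in accuracy, although two messages would suffice if it knew the budgets. We ask what changes when the holder of the budgets may talk to the predictor and the whole exchange is limited to $L$ transcripts. With one risky action, no number of rounds improves on the rate $L^{-2/m}$. With several certifying actions, each with its own error grouping, interaction always improves the rate. The optimal error is then $L^{-1/\gamma}$, up to logarithmic factors in borderline cases, where $\gamma$ is the largest ratio of decision dimension to cardinality over sets of at least two actions. For example, $t$ actions with one budget each have interactive error $\Theta(L^{-1-1/t})$ and one-way error $\Theta(L^{-2/t})$. For arbitrary finite losses and groupings, we show that the hardest pair of actions determines the leading bit cost within a factor of two, and that this factor is sharp.

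## 1 Introduction

An evidence verifier may serve clients with very different tolerances for false certification. The verifier knows how likely each kind of mistake is on the present claim. The client knows how often each kind is permitted. If the verifier speaks once, its report must anticipate every client. A service that accepts questions has other options: the client could describe its tolerances roughly, or read a coarse report and request detail on the verdicts still in doubt.

Anonymous (2026) quantifies the cost of speaking once. With a safe default, one certifying action and $m$ groups of severe errors, the best $M$-message representation has excess error $\Theta(M^{-2/m})$ at its worst budget. That paper also observes that two messages suffice for a budget known in advance. The cost therefore appears to come from the order of events. We ask whether it survives when the parties can exchange messages in any order and both directions are counted.

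Our main finding is that the answer depends on the number of risky actions. With one, the cost survives in full, and a bit describing the budgets is worth the same as a bit describing the input. With several, the client can stop asking about actions that have been ruled out. The remaining cost is set by near-ties among sets of actions. Larger ties are rarer, but resolving them involves more coordinates. Balancing these effects gives the exact exponent, which can be governed by a tie among three or more actions.

The lower bound needs a different argument from quantization, because the encoder's cells now depend on the budgets. We use only the low rank of a protocol's action probabilities. The same argument, paired with a second protocol, shows that pairs of actions determine the bit cost within a factor of two in every finite problem with a safe default and a regular source.

## 2 Related Work

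Reusable representations support tasks chosen after encoding. We take the frontier criterion and its weighted dual form from Anonymous (2026), which treats one-way messages and leaves several risky actions open. Kremer et al. (1999) relate one-way communication to VC dimension. Hu et al. (2026) construct deterministic representations of length $O(d^*\log(1/\varepsilon))$ for tasks of dual VC dimension $d^*$, and also give a two-message protocol. Their general length bounds hold up to constant factors. Our subject is the leading constant, which is the exponent of the message count.

Bounded-communication decisions arise in auctions and distributed computation. Blumrosen et al. (2007) obtain welfare loss of order $M^{-2}$ with $M$ bids per player. They show that sequential bidding saves at most a factor linear in the number of bidders. Each bidder there holds one scalar. Vaishampayan (2017) studies the interactive comparison of two uniform variables. Abelson (1980) and Blanc et al. (2026) count real-valued messages needed for exact computation, a setting in which the probability of a tie plays no role.

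Rank methods give lower bounds for interactive protocols (Mehlhorn & Schmidt, 1982; Buhrman & de Wolf, 2001), and Gopalan et al. (2025) develop spectral bounds for distributed estimation. For two actions, our low-rank estimate is close to width bounds for halfspace indicators (Siegel & Xu, 2024). The additional step here isolates a multiway tie while controlling errors by their regret. Our protocols borrow successive elimination (Even-Dar et al., 2006), hyperbolic-cross truncation (Dũng et al., 2018), and the ellipsoidal normalization of low-rank matrices used, for example, by Rothvoss (2014).

## 3 Problem Setup

### 3.1 Prediction and Risk Groups

Let $\mathcal Y$ and $\mathcal A$ be finite sets of labels and actions, with a safe action $0\in\mathcal A$. Fix a primary loss $\ell(y,a)\in[0,1]$ and groups of severe events $G_1,\dots,G_m\subseteq\mathcal Y\times(\mathcal A\setminus\{0\})$. A random action $A$ has risks

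$$R_0=\mathbb E\,\ell(Y,A),\qquad R_g=\Pr\big((Y,A)\in G_g\big).$$

The encoder observes the posterior vector $W$ of $Y$, and the decoder holds a budget $\alpha\in[0,1]^m$. The full-information frontier $F_W(\alpha)$ is the infimum of $R_0$ over randomized rules based on $W$ with $R_g\le\alpha_g$ for all $g$.

### 3.2 Protocols Fixed Before Risk Budgets

**Definition 3.1 (Protocol).** A protocol $\Pi$ is a finite rooted tree in which each internal node belongs to one party. At an encoder node, a fixed measurable kernel selects a child given $W$. A decoder strategy specifies a child at each decoder node and an action at each leaf. The leaves are called transcripts. The tree and kernels do not depend on $\alpha$. The decoder may use any mixture of strategies, chosen as a function of $\alpha$.

**Definition 3.2 (Interactive frontier error).** Let $F_\Pi(\alpha)$ be the least primary risk of a mixture satisfying every budget. Set

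$$D(\Pi)=\sup_{\alpha\in[0,1]^m}\big(F_\Pi(\alpha)-F_W(\alpha)\big),\qquad \mathcal I_L=\inf_{\Pi\text{ with at most }L\text{ transcripts}}D(\Pi).$$

The bit cost $\mathsf B(\varepsilon)$ is the least depth of a binary protocol with $D(\Pi)\le\varepsilon$.

Restricting to a single encoder node with $M$ children gives the one-way error $\mathcal E_M$ of Anonymous (2026). In particular, $\mathcal I_L\le\mathcal E_L$.

### 3.3 Source and Action Structure

**Assumption 3.3 (Regular source).** The law of $W$ is supported on a compact convex set $K$ with nonempty interior relative to the simplex. Its density lies between two positive constants on $K$, and $b:=\min_{w\in K,\,y}w_y>0$.

**Assumption 3.4 (Certifying actions).** The labels are $1,\dots,k,S_1,\dots,S_t$, and the primary loss is zero–one. On $K$, label $1$ is more probable than labels $2,\dots,k$ and less probable than each $S_j$. Action $0$ predicts label $1$, and action $j\in[t]$ predicts $S_j$. Each $j\in[t]$ has its own partition of $[k]$, with membership matrix $B_j$. Each block $G$ of that partition carries a budget on $\Pr(Y\in G,A=j)$.

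Predicting one of $2,\dots,k$ is dominated by action $0$, so we omit those actions. The case $t=1$ is the model of Anonymous (2026). Throughout, logarithms are in base two, and constants depend only on the fixed problem and source.

## 4 Theory: The Information Cost of Interaction

We begin with one risky action and then give the general rate. We next compare it with one-way encoding and finally drop Assumption 3.4. Appendices A–C contain the proofs.

### 4.1 One Risky Action

**Corollary 4.1 (Interaction leaves the rate unchanged).** *Under Assumptions 3.3 and 3.4 with $t=1$,*

$$\mathcal I_L=\Theta(L^{-2/m}).$$

*If the decoder sends one of $N\ge1$ hints and the encoder returns one of $M\ge2$ messages, the optimal frontier error is $\Theta((NM)^{-2/m})$, uniformly in $N$ and $M$.*

The case $N=1$ is the one-way theorem. The case $M=2$, $N\to\infty$ approaches a known budget. Between them, communication can be moved from one party to the other, but its total falls by at most a bounded number of bits.

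### 4.2 The Rate for Several Certifying Actions

For $J\subseteq\mathcal A$ with $|J|\ge2$, let $r(J)$ be the rank of the matrix obtained by stacking $B_j$ for $j\in J\setminus\{0\}$. Define

$$\rho(J)=r(J)+|J|-2,\qquad \gamma=\max_{|J|\ge2}\frac{\rho(J)}{|J|}.\tag{1}$$

The *decision dimension* $\rho(J)$ counts the posterior coordinates used in comparing the actions of $J$. Call $J$ *critical* if it attains the maximum. Let $q$ be the largest number of sets in a strictly nested chain of critical sets.

**Theorem 4.2 (Interactive information cost).** *Under Assumptions 3.3 and 3.4, there are $c,C>0$ such that for every $L\ge2$,*

$$cL^{-1/\gamma}\le\mathcal I_L\le CL^{-1/\gamma}(\log L)^{(q-1)(1+1/\gamma)}.\tag{2}$$

*In particular, $\mathcal I_L=\Theta(L^{-1/\gamma})$ if no critical set contains another. In all cases,*

$$\mathsf B(\varepsilon)=\gamma\log(1/\varepsilon)+O\big(\sqrt{\log(1/\varepsilon)}\big).\tag{3}$$

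*The lower bounds allow randomized encoders and any number of rounds. The upper bounds use deterministic encoders.*

To interpret (1), consider the event that the actions of $J$ are all within $\delta$ of optimal. It has probability of order $\delta^{|J|-1}$, and a mistake on it costs order $\delta$. Resolving it takes order $\delta^{-\rho(J)}$ transcripts. Setting $\delta^{|J|}=\varepsilon$ gives $\varepsilon^{-\rho(J)/|J|}$ transcripts. The theorem shows that each of these requirements is necessary and that one protocol meets them all, up to the stated logarithm.

### 4.3 When Interaction Saves Information

Adapting the quantization argument of Anonymous (2026) gives the one-way baseline

$$\mathcal E_M=\Theta\big(M^{-2/\rho(\mathcal A)}\big).\tag{4}$$

**Corollary 4.3 (The value of interaction).** *Under Assumptions 3.3 and 3.4, the ratio $\mathcal E_L/\mathcal I_L$ is bounded if $t=1$. For $t\ge2$ and every choice of partitions, it grows at least as a positive power of $L$.*

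### 4.4 Arbitrary Losses and Groupings

We now allow any problem from Section 3.1, including groups that overlap or involve several actions. For weights $\lambda\in\mathbb R_+^m$, put $\bar\lambda=(1,\lambda)$. The weighted conditional risk of action $a$ is

$$\ell_a(w,\lambda)=w^\top T_a\bar\lambda,$$

where $T_a$ has columns $\ell(\cdot,a)$ and $\mathbf 1\{(\cdot,a)\in G_g\}$, $g\le m$. We identify actions with equal matrices.

A pair $\{a,a'\}$ is *visible* if it is exactly the set of minimizers at some interior $w\in K$ and some $\lambda\in(0,\infty)^m$. The *pair dimension* is

$$d=\max_{\{a,a'\}\text{ visible}}\operatorname{rank}(T_a-T_{a'})-1.$$

**Theorem 4.4 (Pairs determine the cost within a factor of two).** *Under Assumption 3.3, if $d\ge1$, then*

$$\frac d2\log(1/\varepsilon)-O(1)\le\mathsf B(\varepsilon)\le d\log(1/\varepsilon)+O\big(\sqrt{\log(1/\varepsilon)}\big).\tag{5}$$

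*For every $d\ge1$, neither leading coefficient can be improved over the class of such problems.*

For instance, if each action appears in at most $g$ groups, then $d\le2g$. The leading bit cost is then bounded independently of the numbers of labels, actions and budgets.

## 5 Examples

Table 1 evaluates (1) and (4) when every certifying action has $g$ groups. We call the partitions *independent* if their stacked matrix has the largest possible rank, $1+t(g-1)$.

Table 1: Coefficient of $\log(1/\varepsilon)$ in the optimal number of bits, for $t\ge2$.

| Groupings | One-way | Interactive | Critical sets |
|---|---|---|---|
| Merged, $g=1$ | $t/2$ | $t/(t+1)$ | $\mathcal A$ |
| Common partition, $g=2$ | $(t+1)/2$ | $1$ | all |
| Common partition, $g\ge3$ | $(g+t-1)/2$ | $g/2$ | pairs |
| Independent partitions, $g\ge2$ | $tg/2$ | $g-1/t$ | $\mathcal A\setminus\{0\}$ |

Suppose a verifier can certify either support or refutation, with one budget on issuing each verdict when the evidence is inconclusive. Under our assumptions, its one-way error is $\Theta(L^{-1})$ and its interactive error is $\Theta(L^{-3/2})$. Each pair of actions alone would allow $L^{-2}$, so the three-way tie determines the rate.

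The third row behaves differently. Once a common partition has at least three groups, adding certifying actions leaves the interactive rate at $\Theta(L^{-2/g})$. The one-way rate worsens with every added action.

## 6 Discussion and Conclusion

For one risky action, the cost of separate error control does not depend on who speaks first or how often. For several, interaction removes the need to describe every comparison at once, and (1) gives the cost that remains.

Our bounds concern a known source and worst-case communication, matching the fixed alphabet of the one-way model. We have not determined whether the logarithm in (2) is necessary when critical sets are nested. The best exponent for a fixed number of rounds also remains open, as does the exact coefficient in (5) for general groupings.

## A Complete Proof of the Interactive Rate

### A.1 Weighted regret and rank

For a protocol $\Pi$, define

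$$\operatorname{Reg}_\Pi(\lambda)=\min_{\text{strategies}}\mathbb E\Big[\ell_A(W,\lambda)-\min_a\ell_a(W,\lambda)\Big].$$

This is a minimum of finitely many continuous functions, so it is continuous. A function of two arguments has *rank at most $L$* if it is a sum of $L$ products of bounded measurable functions of the separate arguments.

The identity below extends Lemma A.2 of Anonymous (2026) by the same repair argument.

**Lemma A.1 (Reduction to weights).** *Under Assumption 3.3,*

$$D(\Pi)=\sup_{\lambda\ge0}\operatorname{Reg}_\Pi(\lambda)=\max_{\lambda\in[0,1/b]^m}\operatorname{Reg}_\Pi(\lambda).$$

*If $\Pi$ has at most $L$ transcripts, optimal strategies can be chosen so that the probability $P_a(w,\lambda)$ of each action has rank at most $L$.*

*Proof.* Let $V_\Pi(\lambda)$ and $V_W(\lambda)$ be the least values of $R_0+\sum_g\lambda_gR_g$ under $\Pi$ and under full information. Then $\operatorname{Reg}_\Pi=V_\Pi-V_W$.

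Take any mixture of strategies. For each violated budget $g$, independently with probability $1-\alpha_g/R_g$, replace every action appearing in $G_g$ by $0$. The resulting mixture is feasible. The original action appears in $G_g$ with probability at most $R_g/b$, so the primary risk rises by at most $b^{-1}\sum_g(R_g-\alpha_g)_+$. The minimax theorem, applied to the simplex of mixtures and the weight box, gives

$$F_\Pi(\alpha)\le\min_{\text{mixtures}}\ \max_{\lambda\in[0,1/b]^m}\Big\{R_0+\sum_g\lambda_g(R_g-\alpha_g)\Big\}=\max_{\lambda\in[0,1/b]^m}\{V_\Pi(\lambda)-\lambda^\top\alpha\}.$$

Since $V_W(\lambda)-\lambda^\top\alpha\le F_W(\alpha)$, the error $D(\Pi)$ is at most the maximum regret on the box.

Conversely, fix $\lambda\ge0$ and let $\alpha$ be the vector of group risks of a full-information optimal rule. Then

$$V_\Pi(\lambda)\le F_\Pi(\alpha)+\lambda^\top\alpha\le F_W(\alpha)+\lambda^\top\alpha+D(\Pi)\le V_W(\lambda)+D(\Pi).$$

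For the last claim, order the strategies and use the first optimal one at each $\lambda$. The probability of reaching a given leaf and choosing $a$ there has two factors. One is the product of the encoder's probabilities along the path, which depends only on $w$. The other is an indicator depending only on $\lambda$. Sum over leaves. □

### A.2 Decision coordinates

Under Assumption 3.4, write $\mu=\sum_{i\le k}w_i\in[b,1]$ and define the state $\zeta=(s,x)\in\mathbb R^t\times\mathbf 1^\perp$ by

$$s_j=\frac{w_{S_j}-w_1}{\mu},\qquad x=\frac{(w_1,\dots,w_k)}{\mu}-\frac{\mathbf 1}{k}.$$

This map has a smooth inverse, obtained by normalizing the vector $(x+\mathbf 1/k,\ s+(x_1+1/k)\mathbf 1)$. Hence $\zeta$ has compact support with nonempty interior, and its density lies between positive constants there. Each $s_j$ is bounded away from zero.

Let $V_j$ be the intersection of the row space of $B_j$ with $\mathbf 1^\perp$. Decompose the weights $\lambda_j$ of action $j$ as

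$$B_j^\top\lambda_j=u_j\mathbf 1+y_j,\qquad y_j\in V_j.$$

This defines a linear bijection $\lambda_j\mapsto(u_j,y_j)$, and $\lambda_j\ge0$ whenever $\|y_j\|\le u_j$. Direct substitution gives

$$\ell_0-\ell_j=\mu h_j,\qquad h_j=s_j-u_j-y_j^\top x,\qquad h_0=0.\tag{6}$$

An optimal action therefore maximizes the score $h_j$.

Let $e_1,\dots,e_t$ be the standard basis of $\mathbb R^t$, and put $e_0=0$ and $V_0=\{0\}$. Define

$$E_J=\operatorname{span}\{e_i-e_j:i,j\in J\}\times\sum_{j\in J}V_j.$$

Every row space contains $\mathbf 1$, so $\dim E_J=(|J|-1)+(r(J)-1)=\rho(J)$. These spaces increase with $J$. Score differences within $J$ depend on $\zeta$ only through its orthogonal projection onto $E_J$. They are Lipschitz in that projection, uniformly over the weight box.

### A.3 Low-rank approximation near a multiway tie

Let $H$ be the indicator of $(0,\infty)^\kappa$.

**Lemma A.2 (Regret at a corner).** *Fix $\kappa\ge1$, $p\ge0$ and nonzero vectors $n_1,\dots,n_p\in\mathbb R^\kappa$. Let $\mathcal X,\mathcal U\subset\mathbb R^\kappa\times\mathbb R^p$ be bounded open boxes. For $(v,\chi)\in\mathcal X$ and $(u,\theta)\in\mathcal U$, set*

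$$z=u-v+\sum_{i=1}^p\theta_i\chi_i n_i,$$

*and suppose $z=0$ somewhere. There is $c>0$ such that, for all $L\ge1$, every $P:\mathcal X\times\mathcal U\to[0,1]$ of rank at most $L$ satisfies*

$$\mathcal R:=\int_{\mathcal X\times\mathcal U}|P-H(z)|\,\min_j|z_j|\ \ge\ cL^{-(\kappa+1)/(\kappa+p)}.$$

*Proof.* We apply a filter that does not increase rank and turns $H$ into a bump at its corner. Choose a nonzero real $\Phi_0\in C_c^\infty((-1,1)^\kappa)$ and put

$$\Phi=\prod_{i=1}^p(n_i^\top\nabla)\,\Phi_0,\qquad\psi=\partial_1\cdots\partial_\kappa\Phi.$$

Taking Fourier transforms shows that $\Phi\ne0$. Integrating once in each coordinate gives $\psi*H=\Phi$.

Choose an open box $\mathcal X'$ with closure in $\mathcal X$ such that $z$ vanishes somewhere in $\mathcal X'\times\mathcal U$. For small $\delta>0$, define on this smaller domain

$$(\Psi_\delta f)(v,\chi;u,\theta)=\int\psi(v')f(v+\delta v',\chi;u,\theta)\,dv'.$$

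The filter acts only on the first argument, so $\Psi_\delta P$ has rank at most $L$. Also $\Psi_\delta[H(z)]=\Phi(z/\delta)=:K_\delta$. Below, $\|\cdot\|_2$ for kernels is the norm of $L^2(\mathcal X'\times\mathcal U)$.

*Step 1: regret controls the filtered error.* Fix a point of the smaller domain, and let $a\in[0,1]$ be the average of $|P-H(z)|$ over the cube $v+[-\delta,\delta]^\kappa$. The set where $\min_j|z_j|<a\delta/(2\kappa)$ occupies a fraction at most $a/2$ of this cube. The average of $|P-H(z)|\min_j|z_j|$ is therefore at least $a^2\delta/(4\kappa)$. Since $|\Psi_\delta P-K_\delta|\le2^\kappa\|\psi\|_\infty a$, integration gives

$$\|\Psi_\delta P-K_\delta\|_2^2\le C\delta^{-1}\mathcal R.\tag{7}$$

*Step 2: size of the bump.* For small $\delta$ and $(\chi,u,\theta)$ in a fixed neighborhood of the chosen zero, the support of $K_\delta$ in $v$ lies inside the box. Integrating first in $v$ yields

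$$\|K_\delta\|_2^2\ge c_1\delta^\kappa.\tag{8}$$

*Step 3: operator norm of the bump.* Take $f\in L^2(\mathcal X')$ and $g\in L^2(\mathcal U)$, extended by zero. Let hats denote Fourier transforms in the first $\kappa$ variables. Fourier inversion gives

$$\iint K_\delta fg=\frac{\delta^\kappa}{(2\pi)^\kappa}\int\widehat\Phi(\delta\xi)\iint\widehat f(\xi,\chi)\,\widehat g(-\xi,\theta)\,e^{\mathrm i\sum_i(\xi^\top n_i)\theta_i\chi_i}\,d\chi\,d\theta\,d\xi.$$

For almost every $\xi$, Plancherel's theorem bounds the modulus of the inner double integral by

$$\prod_i\Big(\frac{2\pi}{|\xi^\top n_i|}\Big)^{1/2}\,\|\widehat f(\xi,\cdot)\|_2\,\|\widehat g(-\xi,\cdot)\|_2.$$

Because $\widehat\Phi_0$ decays rapidly,

$$|\widehat\Phi(\delta\xi)|=|\widehat\Phi_0(\delta\xi)|\prod_i|\delta\xi^\top n_i|\le C\prod_i|\delta\xi^\top n_i|^{1/2}.$$

The factors involving $\xi^\top n_i$ cancel. Cauchy–Schwarz and Plancherel in $\xi$ now give

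$$\|K_\delta\|_{\mathrm{op}}\le C\delta^{\kappa+p/2}.\tag{9}$$

*Step 4: rank.* By the Eckart–Young theorem, the squared $L^2$ distance from a kernel to any kernel of rank at most $L$ is at least the sum of its squared singular values after the first $L$. Thus (7)–(9) imply

$$C\delta^{-1}\mathcal R\ge\|K_\delta\|_2^2-L\|K_\delta\|_{\mathrm{op}}^2\ge\delta^\kappa\big(c_1-C'L\delta^{\kappa+p}\big).$$

Take $\delta=c_2L^{-1/(\kappa+p)}$ with $c_2$ sufficiently small. Then $\mathcal R\ge c\delta^{\kappa+1}$. □

### A.4 Lower bound for arbitrary protocols

Fix $J$ with $|J|\ge2$. Put $a=\min J$ and $J'=J\setminus\{a\}$, so that $0\notin J'$. Choose an interior state $(s^*,x^*)$. Let $\eta=0$ if $0\in J$, and let $\eta=\frac12\min_js_j^*$ otherwise. For $j\in[t]$, set

$$u_j^*=s_j^*-\eta\quad(j\in J),\qquad u_j^*=s_j^*+1\quad(j\notin J).$$

With all $y_j=0$, these weights are strictly positive. At the chosen state, the optimal actions are exactly those of $J$.

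Choose a basis $f_1,\dots,f_p$ of $\sum_{j\in J}V_j$ with $f_i\in V_{j(i)}$ and $j(i)\in J$. Here $p=r(J)-1$. Let $(u_j)_{j\in J'}$ and $\theta\in\mathbb R^p$ vary, keep the other $u_j$ at $u_j^*$, and set $y_j=\sum_{i:j(i)=j}\theta_if_i$. With $s_0=u_0^*=0$, define

$$v_j=s_j-s_a+u_a^*\quad(j\in J'),\qquad\chi_i=f_i^\top x,$$

and complete $(v,\chi)$ to affine coordinates for the state.

By (6), the differences $z_j=h_a-h_j$, $j\in J'$, have the form in Lemma A.2 with $\kappa=|J|-1$. The vector $n_i$ is the coordinate vector indexed by $j(i)$ if $j(i)\ne a$, and is $-\mathbf 1$ otherwise.

Take boxes around the chosen state and weights, small enough that the states lie in the support, the weights are positive, and every action outside $J$ is worse than every action in $J$. If $H(z)=1$, each action other than $a$ loses at least $\min_j|z_j|$ in score. If $H(z)=0$, action $a$ loses at least that amount. The conditional regret is therefore at least

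$$b\,|P_a-H(z)|\min_j|z_j|.$$

Apply Lemma A.2 at each value of the remaining state coordinates and integrate, using the lower bound on the density. The average regret over our box of weights is at least $cL^{-|J|/\rho(J)}$. By Lemma A.1, so is $D(\Pi)$.

Choosing $J$ critical proves the lower bound in (2). A binary tree of depth $B$ has at most $2^B$ leaves, so $\mathsf B(\varepsilon)\ge\gamma\log(1/\varepsilon)-O(1)$. □

### A.5 Elimination protocol and uniform upper bound

By Lemma A.1, it suffices to give one protocol and a strategy with small regret for each $\lambda\in[0,1/b]^m$. The protocol has integer parameters $n,\nu\ge1$ and a charge $\omega(J)\in[1,t+1]$ for each set $J$. Fix nested dyadic grids in each $E_J$.

In round $i$, the decoder names a set $J_i$ of at least two actions, with $J_1=\mathcal A$ and $J_i\subseteq J_{i-1}$. The encoder returns the cube of side $2^{-\nu i}$ containing the projection of $\zeta$ onto $E_{J_i}$. The decoder may stop after any round. It must stop at the first round $\tau$ with

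$$\nu\sum_{i\le\tau}\omega(J_i)\ge n.\tag{10}$$

Call $(J_1,\dots,J_\tau)$ the *history* of a run that stops after $\tau$ rounds.

If $J_i=J_{i-1}$, at most $2^{\nu\rho(J_i)}$ replies are consistent with the preceding one. In the first round, or when the set shrinks, at most $C2^{\nu\rho(J_i)}$ are possible, because the state is bounded and $E_{J_i}\subseteq E_{J_{i-1}}$. There are at most $t$ such rounds. Keeping only consistent replies in the tree, we obtain

$$\#\{\text{transcripts with a given history}\}\le C\,2^{\nu\sum_i\rho(J_i)}.\tag{11}$$

*The strategy.* After round $i$, the decoder estimates score differences within $J_i$ at the center of the cube. These estimates have error at most $C_02^{-\nu i}$. It discards each action whose estimated deficit to another action exceeds this amount. Every optimal action survives, and any two survivors differ in score by at most $2C_02^{-\nu i}$.

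If one action survives, the decoder stops and incurs no regret. Otherwise it names the survivors in the next round, or chooses any survivor if (10) forces a stop.

*Regret of one history.* Fix a history and an action $a\in J_\tau$. Let $\tau_j$ be the last round with $j\in J_{\tau_j}$. On runs with this history,

$$|h_j-h_a|\le C2^{-\nu(\tau_j-1)}\qquad(j\ne a).$$

For $\tau_j\ge2$, this holds because both actions survived round $\tau_j-1$. For $\tau_j=1$, it holds because scores are bounded.

At fixed $x$ and $\lambda$, the map $s\mapsto(h_j-h_a)_{j\ne a}$ is affine with determinant $\pm1$. The history therefore has probability at most $C\prod_{j\ne a}2^{-\nu(\tau_j-1)}$. Its conditional regret is at most $C2^{-\nu\tau}$. Since $\tau+\sum_{j\ne a}\tau_j=\sum_i|J_i|$,

$$\text{regret contributed by a given history}\le C\,2^{\nu t}\,2^{-\nu\sum_i|J_i|}.\tag{12}$$

*Upper bound in (2).* Take $\nu=1$ and

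$$\omega(J)=\tfrac12\big(|J|+\rho(J)/\gamma\big),\qquad\beta(J)=\tfrac12\big(|J|-\rho(J)/\gamma\big).$$

Then $|J|=\omega(J)+\beta(J)$ and $\rho(J)=\gamma(\omega(J)-\beta(J))$. Moreover $\beta\ge0$, with equality exactly on critical sets. For each fixed $c>0$ and every integer $l\ge0$,

$$\sum_{\text{histories}:\ l\le\sum_i\omega(J_i)<l+1}2^{-c\sum_i\beta(J_i)}\le C(l+1)^{q-1}.\tag{13}$$

To see this, describe a history by a strictly decreasing chain of sets and the number of rounds spent at each. There are finitely many chains. The durations of noncritical sets contribute convergent geometric series. There are at most $q$ critical durations, each at most $l+1$. If there is at least one, fixing all other durations leaves at most one value for the last critical duration, because $\omega\ge1$. This proves (13).

Every history has total charge below $n+t+1$. Hence (11) and (13) bound the number of transcripts by $C2^{\gamma n}n^{q-1}$. Only histories with charge at least $n$ incur regret, so (12) and (13) bound the regret by $C2^{-n}n^{q-1}$.

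Choose the largest $n$ for which the transcript bound is at most $L$. Then $n=O(\log L)$ and $2^{-n}\le CL^{-1/\gamma}(\log L)^{(q-1)/\gamma}$. This proves (2) for large $L$. The remaining values follow from $\mathcal I_L\le1$.

*Upper bound in (3).* Take $\omega(J)=|J|$ and $\nu=\lceil\sqrt n\rceil$. There are $O(\sqrt n)$ rounds, and each decoder message takes $O(1)$ bits. Every run therefore uses at most

$$\nu\sum_i\rho(J_i)+O(\sqrt n)\le\gamma\nu\sum_i|J_i|+O(\sqrt n)\le\gamma n+O(\sqrt n)$$

bits. A history is determined by $\tau_0,\dots,\tau_t$, so there are polynomially many in $n$. By (12), the regret is at most $2^{-n+O(\sqrt n)}$. Taking $n=\log(1/\varepsilon)+O(\sqrt{\log(1/\varepsilon)})$ completes the proof of Theorem 4.2. □

## B Budget Hints and the One-Way Comparison

### B.1 Proof of Corollary 4.1

For $t=1$, the only set is $J=\{0,1\}$, so $\gamma=m/2$ and $q=1$. Theorem 4.2 gives the first claim. It also gives the lower bound with hints, since such a protocol has at most $NM$ transcripts.

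For the upper bound, put $\eta=N^{-1/m}$ and drop the action index. The weights $(u,y)$ range over a bounded $m$-dimensional set. The hint names a point $(\hat u,\hat y)$ within $O(\eta)$ of them. Let $\hat h$ be the score at that point, so that $|h-\hat h|\le C_1\eta$.

If $M=2$ or $|\hat h|>C_1\eta$, the encoder sends the sign of $\hat h$, and the decoder follows it. Otherwise, $\hat h/\eta$ and the projection of $x$ onto $V_1$ form a bounded $m$-dimensional vector. The encoder sends its cell in a grid of mesh $O(M^{-1/m})$, using the remaining $M-2$ symbols. Since

$$h=\eta\,(\hat h/\eta)-(u-\hat u)-(y-\hat y)^\top x,$$

the decoder can estimate $h$ within $O(\eta M^{-1/m})$, and it follows the sign of the estimate.

In every case, a mistake requires $|h|\le C(NM)^{-1/m}$. This event has probability $O((NM)^{-1/m})$, so the regret is $O((NM)^{-2/m})$. Lemma A.1 finishes the proof. □

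### B.2 Proof of (4) and Corollary 4.3

We follow Lemmas A.6–A.8 of Anonymous (2026). An $M$-cell grid in $E_{\mathcal A}$ determines all scores within $\delta=O(M^{-1/\rho(\mathcal A)})$. A mistake costs $O(\delta)$ and requires two scores to be within $O(\delta)$, which has probability $O(\delta)$. This gives the upper bound in (4).

For any one-way encoder, let $\zeta_Z=\mathbb E[\mu\zeta\mid Z]/\mathbb E[\mu\mid Z]$, where $Z$ is the message. Write $(\Delta s,\Delta x)=\zeta-\zeta_Z$. By (6), an optimal strategy maximizes the scores at $\zeta_Z$.

Fix $j\in[t]$. For the other certifying actions, set $y_i=0$ and $u_i>\max_Ks_i$, so that only $0$ and $j$ compete. Let $u_j$ range over $[\frac12\min_Ks_j,\,2\max_Ks_j]$, and let $y_j$ range over a sufficiently small ball about zero in $V_j$. The decoder errs when $u_j$ lies between the values of $s_j-y_j^\top x$ at $\zeta$ and at $\zeta_Z$. Integrating the regret over $u_j$ gives $\frac\mu2(\Delta s_j-y_j^\top\Delta x)^2$.

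Averaging over $y_j$ and summing over $j$ produces a positive definite quadratic form on $E_{\mathcal A}$. Thus

$$D(\Pi)\ge c\,\mathbb E\|\operatorname{proj}_{E_{\mathcal A}}(\zeta-\zeta_Z)\|^2.$$

The projected state has bounded density. For small $c'$, any $M$ balls of radius $c'M^{-1/\rho(\mathcal A)}$ contain at most half its mass. This proves the lower bound in (4).

If $t=1$, the two rates agree. If $t\ge2$, pairs satisfy $\rho(J)<\rho(\mathcal A)$, and larger sets satisfy $\rho(J)/|J|\le\rho(\mathcal A)/3$. Hence $\gamma<\rho(\mathcal A)/2$, and the corollary follows from (2) and (4). □

## C Proof for Arbitrary Losses and Groupings

### C.1 Lower bound from a visible pair

Take a visible pair $\{a,a'\}$ of rank $d+1$ and factor

$$\ell_{a'}-\ell_a=\langle X(w),U(\bar\lambda)\rangle,$$

where $X$ and $U$ are surjective linear maps onto $\mathbb R^{d+1}$. At a point witnessing visibility, the two vectors are orthogonal. Since $d+1\ge2$, an arbitrarily small perturbation makes both nonzero and keeps them orthogonal. By surjectivity, it comes from a small perturbation of $(w,\bar\lambda)$. Positive rescaling restores the normalizations of $w$ and $\bar\lambda$, and all other actions remain strictly worse.

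Choose dual bases in which $X=(1,0,\dots,0)$ and $U=(0,1,0,\dots,0)$ at this point. Nearby,

$$\ell_{a'}-\ell_a=X_0U_1\Big(\frac{U_0}{U_1}+\frac{X_1}{X_0}+\sum_{i=2}^d\frac{U_i}{U_1}\frac{X_i}{X_0}\Big),$$

with $X_0U_1$ bounded away from zero. Each party's $d$ ratios form a scale-invariant submersion. They therefore remain submersions on the simplex and on $\{\bar\lambda_0=1\}$, respectively, and can be completed to local coordinates.

The bracket is the function $z$ of Lemma A.2 with $\kappa=1$ and $p=d-1$. On small boxes, the conditional regret is at least $c|P_a-H(z)||z|$. Applying the lemma and integrating over the remaining coordinates gives $\mathcal I_L\ge cL^{-2/d}$. This proves the lower bound in (5). □

### C.2 The comparisons that suffice

Call a pair *listed* if its matrix difference has rank at most $d+1$. For fixed $\lambda$, a pair *crosses* a set if its risk difference takes both positive and negative values there.

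**Lemma C.1.** *For almost every $\lambda\in(0,\infty)^m$, the following holds. If no listed pair crosses a convex body $Q\subseteq K$, then one action is optimal throughout $Q$.*

*Proof.* Fix an unlisted pair $\{a,a'\}$ and a third action $e$. Put $T=T_{a'}-T_a$ and $T'=T_e-T_a$. We first show that $T\bar\lambda$ and $T'\bar\lambda$ are linearly independent for almost every $\lambda$.

Otherwise their $2\times2$ minors, which are homogeneous polynomials in $\bar\lambda$, vanish identically. Then $T'v=\theta(v)Tv$ whenever $Tv\ne0$. If $Tv$ and $Tv'$ are independent, evaluating at $v+v'$ gives $\theta(v)=\theta(v')$. Since $\operatorname{rank}T\ge2$, such $v'$ are dense, so $T'=\theta T$ for a constant $\theta$. The same rank bound shows that $T$ has a nonzero entry in an indicator column. The corresponding entries of $T_a,T_{a'},T_e$ lie in $\{0,1\}$, which forces $\theta\in\{0,1\}$. Thus $e$ duplicates $a$ or $a'$, a contradiction.

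Exclude these finitely many null sets of weights. Suppose no action is optimal throughout $Q$. The piecewise affine function $\min_a\ell_a(\cdot,\lambda)$ then has a crease in the interior of $Q$: a relatively open piece of a hyperplane separating two different affine pieces $\ell_a$ and $\ell_{a'}$. This pair crosses $Q$, so it is unlisted and hence not visible.

A third action must therefore tie at every point of the crease. Finitely many proper affine subspaces cannot cover the crease, so one action $e$ ties on all of it. The crease spans a linear hyperplane of $\mathbb R^{\mathcal Y}$, and both $T\bar\lambda$ and $T'\bar\lambda$ are normal to it. This contradicts their independence. □

### C.3 Upper bound by successive comparisons

Fix an integer $\nu\ge1$, and let $n_0$ be the number of listed pairs. Both parties maintain a convex body $Q$, initially $K$. Up to null sets, it consists of the posteriors consistent with the replies. In each round, the decoder names the first listed pair that crosses $Q$. If there is none, it stops and chooses the action given by Lemma C.1.

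Write the risk difference of the named pair as $f(w)=\langle X(w),U(\bar\lambda)\rangle$, with $X$ a linear map onto a space of dimension at most $d+1$. John's theorem states that a symmetric convex body in dimension $n$ has a linear image lying between the centered balls of radii $n^{-1/2}$ and $1$. Applying it to $\operatorname{conv}(\pm X(Q))$, we choose the factorization so that

$$\|X(w)\|\le1\quad(w\in Q),\qquad\|U(\bar\lambda)\|\le\sqrt{d+1}\,\max_Q|f|.$$

This choice depends only on $Q$ and the pair.

Divide the range of $X$ into $O(2^{\nu d})$ convex cones, so that the unit vectors in any one cone are within $2^{-\nu}/\sqrt{d+1}$ of each other. Cones over a grid on the faces of a cube suffice. The encoder sends the cone containing $X(W)$, and both parties replace $Q$ by the corresponding part $Q'$. Replies of probability zero may be ignored.

Say that the round *fails* if the named pair still crosses $Q'$. In that case, the cone contains unit vectors on both sides of $U(\bar\lambda)^\perp$. It follows that

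$$|f(W)|\le\frac{2^{-\nu}}{\sqrt{d+1}}\|U(\bar\lambda)\|\le2^{-\nu}\max_Q|f|.\tag{14}$$

The slab (14) occupies a fraction at most $2|\mathcal Y|2^{-\nu}$ of $Q$. Indeed, let $\sigma$ be the largest volume of a section of $Q$ by a level set of $f$, and let $h$ be the width of $Q$ normal to these sections. The two pyramids over the largest section give $\operatorname{vol}(Q)\ge\sigma h/|\mathcal Y|$. Since $f$ changes sign on $Q$, the slab has thickness at most $2^{1-\nu}h$, and thus volume at most $2^{1-\nu}\sigma h$.

Suppose first that $W$ is uniform on $K$. Given the past, it is uniform on $Q$, so each round fails with conditional probability at most $2|\mathcal Y|2^{-\nu}$. Every successful round settles one pair permanently. Cut the protocol off after $\nu+n_0$ rounds, with action $0$ if it is unfinished. An unfinished run has at least $\nu$ failures, which has probability at most

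$$2^{\nu+n_0}\big(2|\mathcal Y|2^{-\nu}\big)^\nu=2^{-\nu^2+O(\nu)}.$$

The true source increases this probability by at most a constant factor. Weighted risks are bounded on $[0,1/b]^m$, so the regret is at most $2^{-\nu^2+O(\nu)}$ for almost every weight in the box. By continuity, the bound holds for all of them.

The protocol uses at most $(\nu+n_0)(d\nu+O(1))=d\nu^2+O(\nu)$ bits. Lemma A.1 and the choice $\nu=\sqrt{\log(1/\varepsilon)}+O(1)$ prove the upper bound in (5). □

### C.4 Sharpness of both coefficients

For one certifying action with $m$ groups, the pair dimension is $m$. Equation (3) then attains the coefficient $d/2$.

For the other coefficient, take $t$ disjoint copies of the label set $\{1,\dots,d,S\}$ and let $\mathcal A=\{0,1\}^t$. When the label lies in copy $j$, coordinate $j$ of the action selects between predicting $1$ and predicting $S$ in that copy. Use zero–one loss and give each of the $td$ severe errors its own budget. Let $W$ be uniform on a small ball of positive posteriors in which $S$ is more probable than $1$ in every copy.

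Weighted risks add over copies. Two minimizers that differ in several coordinates imply further minimizers, so visible pairs differ in exactly one coordinate. Such pairs have rank $d+1$, and the pair dimension is $d$.

Apply the coordinates of Appendix A.2 within each copy. Together they form part of a smooth coordinate system on $K$. Let $z_j$ be the negative of the score in copy $j$. Then $z$ has the form in Lemma A.2 with $\kappa=t$ and $p=t(d-1)$. It vanishes at any interior state when $u=s$ and $y=0$ in every copy.

The conditional regret is at least $b|P_0-H(z)|\min_j|z_j|$, where $P_0$ is the probability of the all-zero action. Lemmas A.1 and A.2 give $\mathcal I_L\ge cL^{-(t+1)/(td)}$, and therefore

$$\mathsf B(\varepsilon)\ge\frac{t}{t+1}\,d\log(1/\varepsilon)-O(1).$$

Since $t$ is arbitrary, no coefficient smaller than $d$ gives a valid upper bound for all problems of pair dimension $d$. This completes the proof of Theorem 4.4. □
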